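\documentclass[journal,twocolumn,comsoc]{IEEEtran}

\usepackage{amsmath,amsfonts}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{From Individual Testing to the Counting Bound: A $\log\log n$ Transition for Nonadaptive Monotone Tests in the Linear Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose each of $n$ items is defective independently with a fixed probability $p\in(0,1)$, and we must find the defective set nonadaptively with small error probability. We allow every test to be an arbitrary monotone function of order $u$, meaning that one of its two outcomes can always be certified by at most $u$ items. Ordinary group tests have order $1$. We show that $(1-o(1))n$ tests are needed if $u=o(\log\log n)$, while $(H(p)+o(1))n$ tests suffice if $u/\log\log n\to\infty$. For threshold tests, $(1-o(1))n$ tests are needed for all thresholds up to a constant times $\log n$, and for small $p$ this range is best possible up to the constant. Both converses extend to dependent items whose conditional probabilities of being defective are bounded away from $0$ and $1$.
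\end{abstract}

\section{Introduction}

In group testing, an unknown subset of $n$ items is defective, and we try to identify it with as few tests as possible. In the model introduced by Dorfman \cite{dorfman} for screening blood samples, a test is applied to a pool of items and reports whether the pool contains a defective. See \cite{survey} for a survey.

This paper is about \emph{nonadaptive} testing, where all $T$ tests are fixed before any outcome is seen. We work in the \emph{linear regime}, where each item is defective with a probability $p$ that does not depend on $n$, and we ask for the exact defective set with error probability tending to $0$. The counting bound says that this requires $T\ge(H(p)-o(1))n$, where $H$ is the binary entropy in bits. Aldridge \cite{aldridge} proved that Dorfman's tests give no saving at all: if $T<n$, the error probability is bounded away from $0$. So individual testing is optimal, however small $p$ is.

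What property of the tests is responsible, and how much more would a test have to do to escape this conclusion? Simplicity alone is not the obstacle, since parity checks on boundedly many items come arbitrarily close to the counting bound \cite{mackay}. But an assay that detects the presence of a substance is \emph{monotone}: extra defectives never turn a positive outcome into a negative one. We therefore consider three increasingly general kinds of monotone test.
\begin{itemize}
\item \emph{Standard tests} are positive when the pool contains a defective.
\item \emph{Threshold tests} are positive when the pool contains at least $\theta$ defectives. We let the designer choose a separate threshold $\theta\le u$ for each test.
\item \emph{Tests of order $u$} are arbitrary monotone functions of the defective set, subject to one condition. Either every positive outcome is forced by some $u$ or fewer defective items (\emph{positive order} $u$), or every negative outcome is forced by some $u$ or fewer nondefective items (\emph{negative order} $u$).
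\end{itemize}
Equivalently, a test of order $u$ is a monotone circuit of depth two with bottom fan-in at most $u$. We put no limit on the number of items in a test, or on the number of tests containing an item.

For \emph{standard tests} the situation is well understood. Aldridge's theorem, which followed a result of Agarwal, Jaggi and Mazumdar \cite{AJM} for large $p$, was strengthened by Bay, Scarlett and Price \cite{BSP}. They showed that the error probability tends to $1$ when $T\le(1-\delta)n$, and that individual testing stays asymptotically optimal until $p$ falls to order $1/\log n$.

\emph{Threshold tests} were introduced by Damaschke \cite{damaschke}. Van der Hofstad, M\"uller and Riddlesden \cite{HMR} give a converse in the linear regime for a fixed threshold and a particular class of designs. Tran, McMorrow and Scarlett \cite{TMS} study selectable thresholds, and use them to reach the counting bound when defectives are sparse.

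For \emph{monotone tests with no bound on the order}, Alon and Hod \cite{AH} answered a question of Moran, Naor and Segev \cite{MNS} by showing that $O(k\log(n/k))$ tests distinguish all sets of at most $k$ defectives. For small $p$ this beats individual testing.

So, at least for small $p$, there is a transition somewhere between order $1$ and order $n$. Our main theorem shows that it happens at order $\log\log n$, and that it goes the whole way from individual testing to the counting bound.

\begin{theorem}\label{main}
Fix $p,\delta\in(0,1)$, and let each of $n$ items be defective independently with probability $p$. There are constants $c,C>0$, depending only on $p$ and $\delta$, such that the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] For any nonadaptive designs with $T\le(1-\delta)n$ monotone tests of order at most $c\log\log n$, the error probability tends to $1$.
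\item[(b)] There are nonadaptive designs with $T\le H(p)n+\delta n$ monotone tests of order at most $C\log\log n$ whose error probability tends to $0$. With at most $3pn$ more tests, every test can be taken to have positive order at most $C\log\log n$.
\end{enumerate}
\end{theorem}

Thus the optimal number of tests is
\[
T^*=\begin{cases}
(1-o(1))\,n & \text{if } u/\log\log n\to0,\\
(H(p)+o(1))\,n & \text{if } u/\log\log n\to\infty.
\end{cases}
\]
The two answers differ for every $p\ne1/2$. If only positive order is allowed, $\log\log n$ is still the scale at which individual testing stops being optimal whenever $H(p)+3p<1$, which includes all $p\le1/8$.

Threshold tests are less flexible, and for them individual testing remains optimal up to exponentially larger values of $u$.

\begin{theorem}\label{thresh}
Fix $p\in(0,1)$, and let each of $n$ items be defective independently with probability $p$. There are constants $c,C>0$, depending only on $p$, such that the following hold for nonadaptive threshold tests with thresholds at most $u$, where $u\ge1$.
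\begin{enumerate}
\item[(a)] If $T<n$, the error probability is at least $\ee^{-Cu}$. If $T\le n-\sqrt n$ and $u\le c\log n$, it tends to $1$.
\item[(b)] If $p\le1/2$ and $u\ge C\log n$, there are designs with $T\le C_0H(p)n$ whose error probability tends to $0$. Here $C_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Infections are often correlated, and one might hope to exploit this. Below the transition, even strong correlations do not help.

\begin{theorem}\label{dep}
\begin{enumerate}
\item[(a)] Fix $\alpha\in(0,1/2]$. Theorems \ref{main}(a) and \ref{thresh}(a) hold for any prior under which each item is defective with conditional probability in $[\alpha,1-\alpha]$, given the statuses of all the others. The constants then depend on $\alpha$ in place of $p$.
\item[(b)] Fix $p\in(0,1)$. Suppose that, with probability tending to $1$, the defective set belongs to a known family $\mathcal T$ of sets whose sizes are all within $n/\log n$ of $pn$. Then Theorem \ref{main}(b) holds with $\log_2|\mathcal T|$ in place of $H(p)n$.
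\end{enumerate}
\end{theorem}

For example, both parts apply to a stationary two-state Markov chain with positive transition probabilities. For that prior, the optimal number of tests per item passes from $1$ to the entropy rate at order $\log\log n$.

The closest earlier converses are those of \cite{aldridge,BSP}, and like them we look for items whose status affects no outcome. They rely on the FKG inequality, which applies because further defectives can only help to hide an item from a standard test. This is already false for threshold $2$, so we need different arguments.

\section{Definitions and notation}

Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$, and $\K\subseteq[n]$ for the random defective set. We write $\mu_s$ for the distribution under which items are defective independently with probability $s$.

\begin{definition}\label{defs}
A \emph{test} is a function $f$ from subsets of $[n]$ to $\{0,1\}$ with $f(K)\le f(L)$ whenever $K\subseteq L$. It has \emph{positive order at most $u$} if every minimal $K$ with $f(K)=1$ has $|K|\le u$. It has \emph{negative order at most $u$} if its dual $K\mapsto1-f([n]\setminus K)$ has positive order at most $u$. It has \emph{order at most $u$} if either holds.

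The \emph{threshold test} with pool $A$ and integer threshold $\theta$ is $f(K)=\one\{|K\cap A|\ge\theta\}$.

A \emph{design} is a list of tests $f_1,\dots,f_T$. An \emph{estimate} $\hat\K$ is a possibly random function of the outcomes $f_1(\K),\dots,f_T(\K)$, and $\PP(\mathrm{error})=\PP(\hat\K\ne\K)$. A test \emph{separates} $K$ and $L$ if $f(K)\neq f(L)$.
\end{definition}

\begin{definition}
A distribution of $\K$ is \emph{$\alpha$-tolerant} if
\[
\alpha\le\PP\big(i\in\K\mid\K\setminus\{i\}\big)\le1-\alpha\quad\text{for all } i .
\]
It is \emph{$\alpha$-unpredictable} if, for some fixed ordering of the items, the same bounds hold when we condition only on the statuses of the items before $i$.
\end{definition}

An $\alpha$-tolerant distribution is $\alpha$-unpredictable in every ordering. It also stays $\alpha$-tolerant on the remaining items when some statuses are revealed. The independent prior is $\min\{p,1-p\}$-tolerant.

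By sampling the items in turn, we can couple an $\alpha$-unpredictable $\K$ so that it contains a sample from $\mu_\alpha$. Hence
\begin{equation}\label{dom}
\PP(\K\in E)\le\mu_\alpha(E)
\end{equation}
for every decreasing event $E$, that is, every family closed under taking subsets.

The next definition extends the terminology of \cite{aldridge}.

\begin{definition}
Item $i$ is \emph{pivotal} for a test $f$ if $f(\K\cup\{i\})\ne f(\K\setminus\{i\})$. It is \emph{totally disguised} if it is pivotal for no test of the design. We write $D_i$ for this event, and $N$ for the number of totally disguised items.
\end{definition}

\begin{lemma}\label{err}
For an $\alpha$-tolerant prior, any item $i$ and any $m>0$,
\begin{align*}
\PP(\mathrm{error})&\ge\alpha\,\PP(D_i),\\
\PP(\mathrm{error})&\ge\PP(N\ge m)-\frac1{\alpha m}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
By averaging, we may assume the estimate is deterministic. The event $D_i$ is determined by $\K\setminus\{i\}$. When it occurs, the two statuses of $i$ give the same outcomes and each has conditional probability at least $\alpha$. At least one is decoded wrongly, which proves the first bound.

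For the second, let $K$ be a correctly decoded set with at least $m$ totally disguised items. Changing the status of any one of these gives a set with the same outcomes and with probability at least $\alpha\PP(\K=K)$. So $\PP(\K=K)$ is at most $1/(\alpha m)$ times the probability of its outcome vector. Different correctly decoded sets have different outcome vectors, so these sets $K$ have total probability at most $1/(\alpha m)$.
\end{IEEEproof}

Monotonicity by itself produces totally disguised items, though perhaps at the wrong prevalence. The following observation is essentially the integrated form of Russo's formula \cite[Section 2.4]{grimmett}.

\begin{lemma}\label{chain}
For any design of $T$ tests on $m$ items,
\[
\sum_{i=1}^m\int_0^1\mu_s(D_i)\,\mathrm ds\ge m-T .
\]
\end{lemma}

\begin{IEEEproof}
Give the items independent uniform labels in $[0,1]$. Start with no defectives, and make the items defective in increasing order of label. Each test changes outcome at most once, so at least $m-T$ steps change no outcome. Given that $i$ has label $s$, each other item precedes it independently with probability $s$, so its step changes no outcome with probability $\mu_s(D_i)$. Now take expectations.
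\end{IEEEproof}

We also need to replace a test by one that involves few items. Approximations of this type are known as DNF sparsification \cite{GMR,LWZ}. We need a version that controls pivotality and allows a different distribution for each item. For monotone functions there is a short proof, using the doubling argument of Bollob\'as and Thomason \cite{BT}.

\begin{lemma}\label{sparse}
Let $f$ have order at most $u$, where $u\ge1$. Let $\gamma\in(0,1/2]$ and $\epsilon>0$, and put $Q=(2/\gamma)^u$. There are a test $g$ depending on at most $u^2Q^2/\epsilon$ items, and numbers $a(i)\ge0$ with $\sum_ia(i)\le\epsilon$, such that
\[
\PP(i\text{ is pivotal for $f$ but not for }g)\le a(i)
\]
for every item $i$ and every $\gamma$-unpredictable distribution.
\end{lemma}

\begin{IEEEproof}
Complementing $\K$ and passing to dual tests preserves both unpredictability and pivotality, so we may assume $f$ has positive order at most $u$. List the minimal sets on which $f$ is positive as $C_1,C_2,\dots$. Let $E_j$ be the event that $\K\cup C_j$ contains none of $C_1,\dots,C_{j-1}$, and put $r_j=\mu_\gamma(E_j)$.

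The union of two independent samples from $\mu_{\gamma/2}$ is a sample from $\mu_s$ with $s\le\gamma$. As $E_j$ is decreasing, the union lies in $E_j$ with probability at least $r_j$, and when it does, both samples lie in $E_j$. Thus $\sqrt{r_j}\le\mu_{\gamma/2}(E_j)$.

The event $E_j$ does not depend on the items of $C_j$, and the events $E_j\cap\{C_j\subseteq\K\}$ are disjoint. Therefore $\sum_j(\gamma/2)^{|C_j|}\mu_{\gamma/2}(E_j)\le1$, which gives
\begin{equation}\label{sqrt}
\sum_j\sqrt{r_j}\le Q .
\end{equation}

Keep $C_j$ if $\sqrt{r_j}\ge\epsilon/(uQ)$, and discard it otherwise. Let $g(K)=1$ exactly when $K$ contains a kept set. By \eqref{sqrt}, at most $uQ^2/\epsilon$ sets are kept, so $g$ depends on at most $u^2Q^2/\epsilon$ items. Let $a(i)$ be the sum of $r_j$ over the discarded sets $C_j$ that contain $i$. By \eqref{sqrt} again,
\[
\sum_ia(i)\le u\cdot\frac{\epsilon}{uQ}\sum_j\sqrt{r_j}\le\epsilon .
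\]

Suppose $i$ is pivotal for $f$ but not for $g$. Since $g\le f$, we have $g(\K\setminus\{i\})=0$, and hence $g(\K\cup\{i\})=0$. Let $C_j$ be the first listed set contained in $\K\cup\{i\}$. It was discarded, it contains $i$, and $E_j$ occurs. A union bound and \eqref{dom} finish the proof.
\end{IEEEproof}

\section{Proof of main theorem}

We prove both parts of Theorem \ref{main} in the generality of Theorem \ref{dep}.

\subsection{The converse}

\begin{IEEEproof}[Proof of Theorem \ref{main}(a)]
The plan is as follows. By Lemma \ref{chain}, many items would have a good chance of being totally disguised at some other prevalence. By Lemma \ref{sparse}, it is enough for $\ee^{O(u)}$ items near such an item to look as though they had that prevalence. This happens with probability $\exp(-\ee^{O(u)})$, which is far more than $1/n$ when $u\le c\log\log n$.

Let the prior be $\alpha$-tolerant, and set
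\[
\gamma=\min\Big\{\alpha,\frac\delta8\Big\},\quad
c=\frac1{5\log(2/\gamma)},\quad
\epsilon=(\log n)^{-1/20}.
\]
Fix a design $f_1,\dots,f_T$ with $T\le(1-\delta)n$ and order at most $u=\lfloor c\log\log n\rfloor$. Then $Q=(2/\gamma)^u\le(\log n)^{1/5}$. Apply Lemma \ref{sparse} to each $f_t$. We obtain numbers $a_t(i)$ and a test $g_t$ depending on a set $J_t$ of at most $W=u^2Q^2/\epsilon$ items. Put
\[
v=4W^2/\delta,\qquad\Lambda=\alpha^{-v}.
\]
Then $v=O(u^4(\log n)^{9/10})=o(\log n)$, so $\Lambda=n^{o(1)}$.

\emph{Step 1: neighbourhoods.}
Let $B$ be the set of items lying in more than $4W/\delta$ of the sets $J_t$. Since $\sum_t|J_t|\le nW$, we have $|B|\le\delta n/4$. For $i\notin B$, let
\[
V_i=\bigcup_{t:\,i\in J_t}J_t\setminus B ,
\]
so $|V_i|\le v$. Let $G_i$ be the event that $i$ is pivotal for none of $g_1,\dots,g_T$. It is determined by the statuses in $B\cup V_i$.

For $i,j\notin B$, we have $j\in V_i$ if and only if $i\in V_j$. So each $V_i$ meets $V_{i'}$ for at most $v^2$ items $i'$. By greedy colouring, we can divide $[n]\setminus B$ into $\chi\le v^2+1$ classes such that the sets $V_i$ are disjoint within each class.

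\emph{Step 2: other prevalences.}
Let $\rho_i$ be the distribution on subsets of $V_i$ given by picking $s$ uniformly from $[\gamma,1-\gamma]$ and then sampling from $\mu_s$. Let $\sigma_i$ be the probability of $G_i$ when the statuses in $B$ are held fixed and those in $V_i$ are drawn from $\rho_i$. It is a function of $\K\cap B$.

With $\K\cap B$ fixed, the $g_t$ are monotone tests on $n-|B|$ items, so Lemma \ref{chain} applies to them. Restricting its integrals to $[\gamma,1-\gamma]$ loses at most $2\gamma n$ in total, and normalising them can only increase them. Hence, for every value of $\K\cap B$,
\begin{equation}\label{sigma}
\sum_{i\notin B}\sigma_i\ge n-|B|-T-2\gamma n\ge\frac{\delta n}2 .
\end{equation}

\emph{Step 3: change of measure.}
For each class $\{i_1,\dots,i_m\}$, consider revealing the statuses in the order $B,V_{i_1},\dots,V_{i_m}$, followed by the remaining items. For $i$ in this class, let $\mathcal F_i$ be the information revealed before $V_i$, and let $\pi_i$ be the conditional distribution of $\K\cap V_i$ given $\mathcal F_i$ under the prior. Define
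\[
Z_i=\frac{\rho_i(\K\cap V_i)}{\pi_i(\K\cap V_i)} .
\]
Tolerance gives $0\le Z_i\le\Lambda$, and by construction $\EE(Z_i\one_{G_i}\mid\mathcal F_i)=\sigma_i$.

Within a class, the variables $Z_i\one_{G_i}-\sigma_i$ are therefore martingale differences bounded by $\Lambda$. Applying Cauchy--Schwarz across the classes,
\[
\EE\bigg(\sum_{i\notin B}(Z_i\one_{G_i}-\sigma_i)\bigg)^2\le\chi\Lambda^2n .
\]
By \eqref{sigma} and Chebyshev's inequality,
\begin{equation}\label{cheb}
\PP\bigg(\sum_{i\notin B}Z_i\one_{G_i}<\frac{3\delta n}8\bigg)\le\frac{64\chi\Lambda^2}{\delta^2n}=o(1).
\end{equation}

\emph{Step 4: return to the original tests.}
Reweighting the prior by $Z_i$ has the effect of drawing the statuses in $V_i$ from $\rho_i$, while every other step of the revealing process keeps its conditional distribution. The result is a mixture, over $s$, of $\gamma$-unpredictable distributions. On $G_i\setminus D_i$, item $i$ is pivotal for some $f_t$ but not for $g_t$. So Lemma \ref{sparse} gives
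\[
\EE\big(Z_i\one_{G_i\setminus D_i}\big)\le\sum_{t=1}^Ta_t(i).
\]
The right side sums over $i$ to at most $\epsilon n$. By Markov's inequality,
\begin{equation}\label{markov}
\PP\bigg(\sum_{i\notin B}Z_i\one_{G_i\setminus D_i}>\frac{\delta n}8\bigg)\le\frac{8\epsilon}\delta=o(1).
\end{equation}

Outside the events in \eqref{cheb} and \eqref{markov}, we have
\[
\Lambda N\ge\sum_{i\notin B}Z_i\one_{D_i}\ge\frac{\delta n}4 .
\]
Thus $N\ge\delta n/(4\Lambda)=n^{1-o(1)}$ with probability $1-o(1)$, uniformly over designs. By Lemma \ref{err}, the error probability tends to $1$.
\end{IEEEproof}

\subsection{The construction}

Call a set \emph{typical} if its size is within $n/\log n$ of $pn$. We must separate the true set $K$ from every competitor $L$. We use different tests according to whether the symmetric difference $K\triangle L$ is small, intermediate or large.

Small differences will be detected by counting the defectives in suitable pools. Counts are also used to supplement a coarser design in \cite{TMS}. The pools come from the usual unique-neighbour argument for expander codes \cite{SS}.

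\begin{lemma}\label{near}
Let $b$ be an integer with $10^4\le b\le n$. There is a list of at most $9n/b$ pools, each of size at most $b$, with every item in exactly three pools, that has the following property. Whenever $1\le|K\triangle L|\le n/b^4$, some pool $A$ has $|K\cap A|\ne|L\cap A|$.
\end{lemma}

\begin{IEEEproof}
In each of three independent rounds, put the items independently and uniformly into $m=\lceil n/b\rceil$ bins. Let $S$ be a set of size $d$, where $1\le d\le n/b^4$. If no bin of a round contains exactly one member of $S$, then at least $d/2$ members land in a bin already holding an earlier member. This has probability at most $2^d(d/m)^{d/2}\le(4bd/n)^{d/2}$. The probability that it happens in all three rounds, for some $S$ of size $d$, is at most
\[
\Big(\frac{\ee n}d\Big)^d\Big(\frac{4bd}n\Big)^{3d/2}\le\Big(\frac{8\ee}{\sqrt b}\Big)^d\le4^{-d}.
\]
These bounds sum to less than $1$. So we may fix the bins so that every such $S$ meets some bin in exactly one item.

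Split each bin into as few pools of size at most $b$ as possible. Each round gives at most $m+n/b\le3n/b$ pools, and $S=K\triangle L$ still meets some pool in exactly one item.
\end{IEEEproof}

Intermediate differences are detected by random threshold tests.

\begin{lemma}\label{middle}
There is an absolute constant $s_*\ge16$ with the following property. Fix $p\in(0,1)$ and a power of two $s_0\ge s_*$, and let $b\to\infty$ with $b=O(\log n)$. For large $n$, there is a random design of at most $7s_0^{-1/4}n$ threshold tests, with thresholds at most $2b$, that with probability $1-o(1)$ separates a given typical set $K$ from every $L$ with
\[
n/b^4<|K\triangle L|\le n/s_0 .
\]
The $o(1)$ is uniform in $K$.
\end{lemma}

\begin{IEEEproof}
For each power of two $s\in[s_0,b]$, take $\lceil ns^{-1/4}\rceil$ independent tests of the following form. The pool $A$ contains each item independently with probability $s/n$. The threshold is independent of $A$ and uniform on the integers within $3\sqrt s$ of $ps$. There are at most $7\sqrt s$ such integers, and all are at most $2b$. Since $1/(1-2^{-1/4})<7$, the number of tests is as claimed.

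Let $d=|K\triangle L|$ be in the stated range, and let $s$ be the largest power of two not exceeding $\min\{b,n/d\}$. Then $s\ge s_0$ and $n/d\le(2s)^4$. A pool at scale $s$ contains exactly one item of $K\triangle L$ with probability
\[
\frac{ds}n\Big(1-\frac sn\Big)^{d-1}\ge\frac{ds}{\ee n}.
\]
Independently, $X=|A\cap K\cap L|$ has variance at most $s$ and mean within $1+s/\log n$ of $ps$. By Chebyshev's inequality, with probability at least $3/4$,
\[
|X+1-ps|\le2\sqrt s+2+s/\log n\le3\sqrt s
\]
for large $n$. If both events occur and the threshold equals $X+1$, the test separates $K$ and $L$. So each test at scale $s$ separates them with probability at least
\[
\frac{ds}{\ee n}\cdot\frac34\cdot\frac1{7\sqrt s}\ge\frac{d\sqrt s}{26n},
\]
and all of them fail with probability at most $\exp(-ds^{1/4}/26)$.

There are at most $(\ee n/d)^d\le(16\ee s^4)^d$ sets $L$ at distance $d$ from $K$. Choose $s_*$ so that $s^{1/4}/26\ge1+\log(16\ee s^4)$ for all $s\ge s_*$. The total failure probability is then at most $\sum_{d>n/b^4}\ee^{-d}=o(1)$.
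\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}(b)]
The main difficulty is to learn the counts in Lemma \ref{near} with few monotone tests. Trying every threshold on every pool would cost $3n$ tests. However, with pools of size a large multiple of $\log\log n$, unusual counts occur with frequency well below $1/\log n$. That is rare enough for them to be found by standard group testing.

Let $\mathcal T$ be as in Theorem \ref{dep}(b). For the independent prior, take $\mathcal T$ to be all typical sets, so that $\log_2|\mathcal T|=H(p)n+o(n)$. We build a random design that recovers each fixed $K\in\mathcal T$ with probability $1-o(1)$, uniformly in $K$. Averaging over the prior then gives a deterministic design. Put
\[
\eta=\delta/25,\qquad b=\lceil3\eta^{-2}\log\log n\rceil,
\]
and fix a power of two $s_0\ge s_*$ with $7s_0^{-1/4}\le\eta$.

\emph{Step 1: small differences.}
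Take the pools of Lemma \ref{near}, and relabel the items by a uniformly random permutation. The counts $|K\cap A|$ are determined by the $3n$ bits
\[
z_{A,\theta}=\one\{|K\cap A|\ge\theta\},\qquad1\le\theta\le|A|.
\]
Call a bit \emph{high} if $\theta>p|A|+\eta b$, \emph{low} if $\theta<p|A|-\eta b$, and \emph{central} otherwise. For large $n$ there are at most $(2\eta b+1)\,9n/b\le19\eta n$ central bits, and we test each of them directly.

Each count is hypergeometric, with at most $b$ draws and mean within $b/\log n$ of $p|A|$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, a given high bit equals $1$ with probability at most
\begin{equation}\label{rare}
\exp\big(-2(\eta-1/\log n)^2b\big)\le\ee^{-\eta^2b}.
\end{equation}
The same bound holds for a given low bit to equal $0$. As $\ee^{-\eta^2b}\le(\log n)^{-3}$, Markov's inequality shows that, with probability $1-o(1)$, at most $k=\lceil n/\log^2n\rceil$ high bits equal $1$ and at most $k$ low bits equal $0$. Condition on a permutation for which this holds.

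We find the high bits with the COMP algorithm \cite{chan}. Take $\lceil2\ee(k+1)\log n\rceil=O(n/\log n)$ independent tests. Each is the OR of a random set of high bits, containing every high bit independently with probability $1/(k+1)$. Declare a high bit to be $0$ exactly when it appears in a negative test. A bit equal to $1$ is never declared $0$. A bit equal to $0$ is cleared by a given test with probability at least
\[
\frac1{k+1}\Big(1-\frac1{k+1}\Big)^k\ge\frac1{\ee(k+1)} .
\]
So all the high bits are found, except with probability at most $3n\cdot n^{-2}$. Each of these tests has positive order at most $b$.

The low bits are found in the same way, with the roles of $0$ and $1$ exchanged and with AND in place of OR. Those tests have negative order at most $b$. Alternatively, we can test the low bits directly. There are at most $3pn$ of them, and each has positive order at most $b$.

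Either way, we learn all the counts with probability $1-o(1)$. They rule out every $L$ with $1\le|K\triangle L|\le n/b^4$.

\emph{Step 2: intermediate differences.}
Add the design of Lemma \ref{middle}. It has at most $\eta n$ tests, of positive order at most $2b$. With probability $1-o(1)$ it rules out every $L$ with $n/b^4<|K\triangle L|\le n/s_0$.

\emph{Step 3: large differences.}
Here we use a random version of the tribes function of Ben-Or and Linial \cite{BL}. For a constant $\ell$, draw $M=\lceil p^{-\ell}\log2\rceil$ lists of $\ell$ items, with all entries independent and uniform. The test is positive if some list is entirely defective. It has positive order at most $\ell$.

Let $L\in\mathcal T$ satisfy $|K\triangle L|>n/s_0$. Then $|K\cap L|\le(p'+o(1))n$, where $p'=\max\{0,p-1/(2s_0)\}<p$. The test is negative on $K$ with probability $(1-p^\ell)^M+o(1)$, and likewise on $L$. By inclusion--exclusion for each list, it is negative on both with probability at most $(1-2p^\ell+p'^\ell)^M+o(1)$. It therefore separates $K$ and $L$ with probability at least
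\[
2(1-p^\ell)^M-2(1-2p^\ell+p'^\ell)^M-o(1),
\]
uniformly in $K$ and $L$. As $\ell\to\infty$, the first two terms together tend to $2\cdot\frac12-2\cdot\frac14=\frac12$. So we can fix $\ell$ such that, for large $n$, the test fails to separate with probability at most $2^{-1/(1+\eta)}$.

Take $\lceil(1+\eta)(\log_2|\mathcal T|+\eta n)\rceil$ independent tests of this form, which is at most $\log_2|\mathcal T|+3\eta n$. By a union bound over $\mathcal T$, they rule out every such $L$, except with probability at most $2^{-\eta n}$.

\emph{Conclusion.}
The decoder computes the counts as in Step 1. It then outputs a member of $\mathcal T$ that agrees with these counts and with the outcomes from Steps 2 and 3. With probability $1-o(1)$, the only such member is $K$. For large $n$, every test has order at most $2b=O(\log\log n)$, and
\[
T\le\log_2|\mathcal T|+23\eta n+o(n).
\]
Since $23\eta<\delta$, this proves the first claim. Testing the low bits directly proves the claim about positive order.
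\end{IEEEproof}

\section{Proof of the threshold theorem}

For threshold tests, the probability of being totally disguised is at worst exponentially small in $u$, rather than doubly exponentially small. The reason is that an item is pivotal for a threshold test only when one linear equation holds. This lets us use the permanent lemma \cite{alon}, whose short proof we include.

\begin{lemma}\label{perm}
For each $\alpha\in(0,1/2]$ there is a constant $C_1>0$ with the following property. Suppose the prior is $\alpha$-tolerant, and the design consists of fewer threshold tests than there are items. Let the pools $A_t$ have sizes $w_t$, and let the thresholds be integers $\theta_t\le u$, where $u\ge1$. Then some item $i$ satisfies
\begin{equation}\label{light}
\sum_{t:\,i\in A_t}\frac1{w_t}<1
\end{equation}
and $\PP(D_i)\ge\ee^{-C_1u}$.
\end{lemma}

\begin{IEEEproof}
The left side of \eqref{light} sums over all items to at most the number of tests, so some item $i$ satisfies \eqref{light}. From now on, consider only the tests whose pools contain $i$.

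Choose $C_2\ge8/\alpha$ such that $w\ee^{-\alpha w/32}\le1/2$ for all $w\ge C_2$. Let $R(w)$ be the number of these tests with $w_t\le w$. By \eqref{light}, $\int_0^\infty R(w)w^{-2}\,\mathrm dw<1$. Since $\frac12\log8>1$, there is a $W\in[C_2u,8C_2u]$ with $R(W)\le W/2$. Call a test \emph{small} if $w_t\le W$, and \emph{large} otherwise.

By \eqref{light}, the $j$th smallest pool has more than $j$ items, and so at least $j$ items besides $i$. We can therefore choose, greedily, distinct representatives other than $i$ from the pools of the small tests. Let $V$ be the set of representatives, so $|V|=R(W)\le W/2\le4C_2u$.

The pool of a large test has at least $w_t/2-1\ge w_t/4$ items outside $V\cup\{i\}$, and $\alpha w_t/4\ge2u$. By \eqref{dom} and the Chernoff bound, fewer than $u$ of these items are defective with probability at most $\ee^{-\alpha w_t/32}\le1/(2w_t)$. By \eqref{light}, with probability at least $1/2$ the statuses outside $V\cup\{i\}$ already force every large test to be positive. Condition on any such statuses.

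Write $x\in\{0,1\}^V$ for the statuses in $V$. There are now fixed integers $c_t$ such that $i$ is pivotal for the small test $t$ exactly when $\sum_{j\in A_t\cap V}x_j=c_t$. So $i$ is totally disguised whenever
\[
P(x)=\prod_{t\text{ small}}\bigg(\sum_{j\in A_t\cap V}x_j-c_t\bigg)
\]
is nonzero. Consider the alternating sum
\[
\sum_{x\in\{0,1\}^V}(-1)^{|V|-\sum_jx_j}P(x).
\]
Any monomial of $P$ that omits a variable contributes $0$. As $P$ has degree at most $|V|$, the sum equals the coefficient of $\prod_{j\in V}x_j$. This coefficient counts the ways to assign the members of $V$ as distinct representatives of the small tests, so it is at least $1$.

Hence $P(x)\neq0$ for some $x$. That $x$ has conditional probability at least $\alpha^{|V|}$, so $\PP(D_i)\ge\frac12\alpha^{4C_2u}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thresh}(a)]
Let the prior be $\alpha$-tolerant. The bound for $T<n$ follows at once from Lemmas \ref{err} and \ref{perm}.

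For the second claim we apply Lemma \ref{perm} repeatedly, following the sequential method of \cite{COGHL,BSP}. Let $c=\min\{1,1/(4C_1)\}$ and $w_0=\lceil16\alpha^{-1}\log n\rceil$. By \eqref{dom} and the Chernoff bound, a pool of size at least $w_0$ contains at most $u$ defectives with probability at most $n^{-2}$. So with probability $1-o(1)$, no item is pivotal for any test with such a pool. It is therefore enough to find many items that are totally disguised in the design formed by the other tests.

Repeat the following step while more than $T$ items have unrevealed statuses. Given what has been revealed, the prior on the unrevealed items is $\alpha$-tolerant, and the tests act on them as threshold tests with thresholds at most $u$. Lemma \ref{perm} supplies an unrevealed item $i$ that is totally disguised with conditional probability at least $n^{-1/4}$. By \eqref{light}, it lies in fewer than $w_0$ pools. Reveal $i$ and all the items in these pools. This reveals at most $w_0^2$ items, and it determines whether $i$ is totally disguised.

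Since $T\le n-\sqrt n$, there are at least $\lfloor\sqrt n/w_0^2\rfloor$ steps. The number of successes dominates a binomial variable with that many trials and success probability $n^{-1/4}$. Hence $N\to\infty$ in probability, and Lemma \ref{err} completes the proof. This also finishes the proof of Theorem \ref{dep}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thresh}(b)]
We modify the proof of Theorem \ref{main}(b). Take $\eta=p$ and $b=\lceil2\eta^{-2}\log n\rceil$, and let $s_0$ be the least power of two that is at least $\max\{s_*,p^{-4}\}$.

The bound \eqref{rare} is now at most $n^{-2}$. So with probability $1-o(1)$, every high bit is $0$ and every low bit is $1$, and the central bits alone give all the counts. Steps 1 and 2 thus need at most $19pn+7pn$ tests, all of them threshold tests with thresholds at most $2b$.

In Step 3, use $\lceil3\ee(2+\log s_0)pn\rceil$ independent standard tests, each containing every item independently with probability $1/(3pn)$. Let $K$ and $L$ be typical, with $d=|K\triangle L|>n/s_0$. A test separates them if its pool meets $K\cup L$ in a single item and that item is in $K\triangle L$. Since $|K\cup L|\le3pn$ for large $n$, this has probability at least $d/(3\ee pn)$. There are at most $(\ee s_0)^d$ sets $L$ at distance $d$, so the failure probability is at most
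\[
\sum_{d>n/s_0}(\ee s_0)^d\,\ee^{-d(2+\log s_0)}=o(1).
\]
Finally, $\log s_0\le\log(2s_*)+4\log(1/p)$, and $H(p)\ge p\log_2(1/p)\ge p$ for $p\le1/2$. So the total number of tests is at most $C_0H(p)n$ for an absolute constant $C_0$.
\end{IEEEproof}

\section{Closing remarks}

The asymptotic optimality of individual testing in the linear regime does not depend on the particular form of Dorfman's tests, or on independence between items. It holds for all monotone tests of order $o(\log\log n)$ and all $\alpha$-tolerant priors with $\alpha$ fixed. Since we allow random estimates, the converses also hold when the outcomes are observed through a noisy channel. For independent items with $p\ne1/2$, the scale $\log\log n$ cannot be improved.

Our constructions should be read as existence results. The constants are large, and the decoder searches exhaustively. It would be useful to have an efficient decoder, and to know whether a saving is possible for realistic $n$. Note also that Theorem \ref{main}(a) rules out saving a fixed proportion of the tests. We prove a bound for every $T<n$, as in \cite{aldridge}, only for threshold tests.

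Several questions remain. We do not know the optimal number of tests inside the transition, where $u\sim\kappa\log\log n$ for a constant $\kappa$. We do not know whether the extra $3pn$ tests can be avoided when only positive order is allowed. One could also restrict the number of items in a test instead of its order. Taking $g_t=f_t$ in the proof of Theorem \ref{main}(a) shows that monotone tests on $o(\sqrt{\log n})$ items each cannot save a fixed proportion of the tests. How many items per test are really needed?

\begin{thebibliography}{99}

\bibitem{dorfman} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{survey} M.~Aldridge, O.~Johnson, and J.~Scarlett, \emph{Group Testing: An Information Theory Perspective}, 2nd ed., 2026, arXiv:1902.06002.

\bibitem{aldridge} M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp.~2058--2061, 2019.

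\bibitem{mackay} D.~J.~C.~MacKay, ``Good error-correcting codes based on very sparse matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.

\bibitem{AJM} A.~Agarwal, S.~Jaggi, and A.~Mazumdar, ``Novel impossibility results for group-testing,'' 2018, arXiv:1801.02701.

\bibitem{BSP} W.~H.~Bay, J.~Scarlett, and E.~Price, ``Optimal non-adaptive probabilistic group testing in general sparsity regimes,'' \emph{Inf. Inference}, vol.~11, no.~3, 2022.

\bibitem{damaschke} P.~Damaschke, ``Threshold group testing,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123. Springer, 2006.

\bibitem{HMR} R.~van der Hofstad, N.~M\"uller, and C.~Riddlesden, ``An information-theoretic analysis of threshold group testing,'' 2026, arXiv:2606.11353.

\bibitem{TMS} T.-K.~Tran, D.~McMorrow, and J.~Scarlett, ``Group testing with selectable thresholds,'' 2026, arXiv:2607.14448.

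\bibitem{AH} N.~Alon and R.~Hod, ``Optimal monotone encodings,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~3, 2009.

\bibitem{MNS} T.~Moran, M.~Naor, and G.~Segev, ``Deterministic history-independent strategies for storing information on write-once memories,'' \emph{Theory Comput.}, vol.~5, 2009.

\bibitem{grimmett} G.~Grimmett, \emph{Percolation}, 2nd ed. Springer, 1999.

\bibitem{GMR} P.~Gopalan, R.~Meka, and O.~Reingold, ``DNF sparsification and a faster deterministic counting algorithm,'' \emph{Comput. Complexity}, vol.~22, 2013.

\bibitem{LWZ} S.~Lovett, K.~Wu, and J.~Zhang, ``Decision list compression by mild random restrictions,'' in \emph{Proc. 52nd ACM Symp. Theory Comput.}, 2020.

\bibitem{BT} B.~Bollob\'as and A.~Thomason, ``Threshold functions,'' \emph{Combinatorica}, vol.~7, 1987.

\bibitem{SS} M.~Sipser and D.~A.~Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

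\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{chan} C.~L.~Chan, P.~H.~Che, S.~Jaggi, and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. 49th Allerton Conf.}, 2011.

\bibitem{BL} M.~Ben-Or and N.~Linial, ``Collective coin flipping, robust voting schemes and minima of Banzhaf values,'' in \emph{Proc. 26th IEEE Symp. Found. Comput. Sci.}, 1985.

\bibitem{alon} N.~Alon, ``Combinatorial Nullstellensatz,'' \emph{Combin. Probab. Comput.}, vol.~8, 1999.

\bibitem{COGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' \emph{Combin. Probab. Comput.}, vol.~30, no.~6, 2021.

\end{thebibliography}

\end{document}
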